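# The Throughput Cost of Tracking a Drifting Highway Bottleneck with Capacity Drop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much capacity is lost when platoons of connected and autonomous vehicles (CAVs) are coordinated at a bottleneck whose parameters are unknown and keep changing. We use the fluid queuing model of Gao, Xiong, Johansson and Jin, with an optional measured merging disturbance. The critical value and the distributions of noise and non-CAV demand drift at speed $\nu$. The control delay is $s$, and the free-flow noise has amplitude $\sigma$. We assume that the noise is small relative to the capacity drop and that holding CAVs clears a breakdown. Let
$$\mathcal E=\sqrt\nu+s\nu+\min\{\sigma,(s\sigma\nu)^{1/3}\}.$$
We construct one controller, which knows neither the drifting parameters nor $\nu$ nor $\sigma$. It stabilizes traffic whenever demand stays below the exact capacity, on average, by a large enough multiple of $\mathcal E\ln(1/\nu)$. Conversely, no controller can guarantee stability with a small multiple of $\min\{1,\mathcal E\}$, provided that the clean zone has normalized size at least $\max\{1,s\sigma\}$. The converse uses the merging disturbance only when $\sigma>(s\nu)^{1/5}$.

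## I. Introduction

### A. Motivation and background

A highway bottleneck discharges the most traffic just before it breaks down. CAV platoons can be held upstream and released so as to keep it near that point. However, the point is unknown, and it moves with light, weather and traffic mix. A fall in the critical value shows up as a breakdown, when more vehicles are already on their way. A rise cannot be seen unless the controller risks a breakdown.

Gao et al. [1] proposed to alternate between probing the bottleneck and releasing the held traffic. They designed their algorithm for changing environments and simulated it in one. Their theorem, however, assumes constant parameters and gives only a sufficient condition for stability. This leaves open the question behind the design: how much capacity must be given up to track a moving bottleneck, and which controller gives up no more?

### B. Related work

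Fluid models of platoon coordination with known parameters appear in [2], [3]. Extremum seeking [4] treats a bottleneck with an unknown but static, smooth flow map.

Tracking a threshold that is costly to exceed has been studied in congestion control [5] and in pricing. The closest result is that of Paes Leme et al. [6]: a valuation moving at speed $\nu$ costs $\sqrt\nu$ per step, up to logarithms. Their model has no queue, delay or flow noise. We adapt their bisection of an expanding interval and their argument for the $\sqrt\nu$ lower bound.

Cube-root losses are known for drifting bandits [7], whose block construction we follow. Results for drifting Markov decision processes [8], [9] measure drift in total variation. In that metric, an arbitrarily small move of the critical value is a change of maximal size. Results for metric spaces [10] require Lipschitz dynamics, which excludes a capacity drop. Recent work on changing demand with lead times [11] concerns inventory systems, which have no breakdown.

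From [8] we take the benchmark of averaged stationary optima and the use of a bandit algorithm for tuning. Optimistic planning with doubling sample counts comes from [12], and its variance-sensitive analysis is inspired by [13].

### C. Our contributions

First, we prove that the exact capacity is Lipschitz in the model, with a constant independent of the delay (Lemma 3). No densities are needed. The proof uses two features of the model: the queue left after each step is monotone in the queue before it, and the dynamics can be rescaled.

Second, under Assumption 1 below, we stabilize every drifting environment whose margin is a large enough multiple of $\mathcal E\ln(1/\nu)$. Even a controller told all future parameters can exceed our benchmark by only $O(\mathcal E)$ (Proposition 1).

Finally, we prove that all three terms of $\mathcal E$ are necessary, the third under the conditions in the abstract (Theorem 1). To our knowledge, these are the first matching bounds, up to a logarithm, for a drifting bottleneck.

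Section II gives the model and the controller. Section III states the theorem and proves stability, Section IV proves the lower bounds, and Section V lists what remains open.

## II. Model Formulation and Algorithm Design

### A. Demand and capacity models

At step $t$, the non-CAV demand is $A(t)$ and the CAV demand is $B(t)\in[0,B_{\max}]$. Let $x_0(t)$ be the queue at the bottleneck. A queue in the known *clean zone* $[0,c]$ is discharged in one step. Put $y=x_0-c$, and write the critical value as $c+\theta_t$. The outflow is
$$F(t)=c+\begin{cases}y(t),&y(t)\le0,\\ \xi(t)y(t)-\zeta(t),&0<y(t)\le\theta_t\quad\text{(free flow)},\\ D(t),&y(t)>\theta_t\quad\text{(congested)}.\end{cases}\tag{1}$$
Here $\zeta(t)$ is a measured disturbance, such as the mainline traffic held up by merging vehicles. The variables $\xi,\zeta,D,A,B$ are independent of one another and across time.

The flow model of [1], with slope $\bar\alpha$, breakdown capacity $R$ and noise $\varepsilon$, is the case $\xi=\bar\alpha+\varepsilon/\theta$, $D=R-c+\varepsilon$, $\zeta=0$. At most one of $\xi,D$ acts in a step, so their independence is no restriction.

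A *model* $M_t$ consists of $\theta_t$ and the laws of $\xi(t),\zeta(t),D(t),A(t)$. A *scenario* is a deterministic sequence of models and of laws of $B(t)$. Let $\alpha_t$ be the least point in the support of $\xi(t)$. Traffic is measured in units of a known upper bound on $\theta_t$.

**Assumption 1.** There are known constants $0<\kappa\le1/4$ and $\kappa\le a\le\min\{1,c\}$, and constants $0\le\sigma\le\kappa/4$ and $0<\nu\le1/16$, such that
$$\kappa\le\theta_t\le1,\qquad \kappa\le\alpha_t\le\xi(t)\le\min\{1,\alpha_t+\sigma\},\qquad 0\le\zeta(t)\le\sigma,$$
$$\kappa-a\le D(t)\le\alpha_t\theta_t-\kappa,\qquad 0\le A(t)\le c-a.$$
Moreover, $\theta_t$ and every quantile of $\xi(t),\zeta(t),D(t),A(t)$ change by at most $\nu$ per step.

The bounds involving $a$ say that non-CAV traffic alone cannot sustain a queue, as in condition (ii) of [1, Theorem 1]. The bound on $\sigma$ and the upper bound on $D$ say that noise does not hide the drop. From now on, constants in $O(\cdot)$ depend only on $\kappa$.

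### B. Fluid queuing model with control

The state is $x=(x_0,\dots,x_s,q)$, where $s\ge1$ and $q$ counts the held CAVs. The controller sees $x(t),A(t),B(t)$ and releases $b(t)\in[0,q(t)+B(t)]$ CAVs, possibly at random. It then sees $F(t)$ and $\zeta(t)$. As in [1],
$$x_0(t+1)=x_0(t)+x_1(t)-F(t),\qquad x_i(t+1)=x_{i+1}(t)\quad(1\le i<s),$$
$$x_s(t+1)=A(t)+b(t),\qquad q(t+1)=q(t)+B(t)-b(t).$$
Define the *input* $v=A+b-c$ and the *residual* $r=x_0-F$. Put $v_i=x_i-c$ and $z=(y,v_1,\dots,v_s)$. The next value of $z$ is $z^+=(r+v_1,v_2,\dots,v_s,v)$, so
$$y(t+s+1)=r(t+s)+v(t).\tag{2}$$

Call a model *regular* if $\kappa\le\theta\le1$ and, almost surely,
$$0\le\xi\le1,\quad 0\le\zeta\le\kappa/2,\quad \kappa-a\le D\le\xi\theta-\zeta,\quad 0\le A\le c-a.$$
Every $M_t$ is regular. In the three cases of (1), $r$ equals $0$, $(1-\xi)y+\zeta$ and $y-D$. Hence, in a regular model, $r$ is nondecreasing and left-continuous in $y$, and
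$$(y-1)_+\le r\le(y-1)_++2,\qquad r\le y_++a-\kappa/2.\tag{3}$$

A state is *clean* if $z\le0$ coordinatewise. A *flush* consists of $T_0=s+\lceil(10s+14)/\kappa\rceil$ inputs equal to $-a$. It cleans every state with $y\le2s+7$ and all $v_i\le2$. Indeed, by (3), $y\le5s+7$ after $s$ steps, and it then falls by at least $\kappa/2$ per step until it is nonpositive.

Until Section III-D we work in the *saturated* system, where CAVs never run out and every input $v\ge A-c$ is allowed. Define
$$\pi_0=(y-1)_+,\qquad \pi_i=(\pi_{i-1}+v_i-1)_+,\qquad \bar v(z)=\max\{-a,2-\pi_s\}.$$
An input is *capped* if $v\le\bar v(z)$. For a fixed regular model $M$, put $V_0=0$ and
$$V_k(z)=\mathrm E_A\max_{A-c\le v\le\bar v(z)}\{v+\mathrm E\,V_{k-1}(z^+)\}.\tag{4}$$
The next three results are proved in the Appendix.

**Lemma 1.** *Start from a clean state, with any sequence of regular models.*

*(a) Capped inputs keep $y\le2s+4$.*

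*(b) Any inputs $v$ can be replaced causally by capped inputs $v'$ that give the same outflows and satisfy $0\le\sum_{t<k}(v(t)-v'(t))\le y(k+s)_+$.*

**Lemma 2.** *The maximum in (4) is attained, and $V_k$ is nonincreasing in each coordinate. There is $g(M)\in[0,1]$ such that $|V_k(z)-kg(M)|\le3T_0$ whenever $y\le2s+7$ and all $v_i\le2$.*

Thus $c+g(M)$ is the exact *capacity*: the largest long-run outflow attainable when $M$ is fixed and known. Write $g_t=g(M_t)$ and $C_t=c+g_t$. In the fixed model $M_t$, the constant input $\alpha_t\theta_t-\sigma$ keeps $y\le\theta_t$. Together with (1), this gives
$$\alpha_t\theta_t-\sigma\le g_t\le(\alpha_t+\sigma)\theta_t.\tag{5}$$

**Proposition 1 (Baseline throughput).** *Under Assumption 1, every controller started from a clean state, even one that knows the scenario, satisfies*
$$\mathrm E\sum_{t<T}F(t)\le\sum_{t<T}C_t+O\big(\min\{\sigma,\sqrt{s\nu}\}\big)T+o(T).$$

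Note that $\min\{\sigma,\sqrt{s\nu}\}\le\mathcal E$.

A scenario has *margin* $\delta$ if, for some $\Lambda<\infty$ and every time interval $I$,
$$\sum_{t\in I}\mathrm E[A(t)+B(t)]\le\sum_{t\in I}(C_t-\delta)+\Lambda.\tag{6}$$
This permits temporary overload. Following [1], the system is *stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\|x(t)\|_1\tag{7}$$
has a finite bound independent of the initial state.

### C. Tracking algorithm

A *routine* is a procedure of fixed length that uses capped inputs and leads from a clean state to a clean state. Its *loss* is $\mathrm E\sum_t(g_t-v(t))$ divided by its length. We first design a routine for each pair $(\nu,\sigma)$ with $\sigma>0$, and then a supervisor that chooses among them. Put
$$\ell=\ln(1/\nu),\qquad \eta=\ell(s\sigma\nu)^{1/3},\qquad J=\lceil2/\kappa\rceil,\qquad m_0=3J+s+4.$$

*1) Probing phase.* We use the pulse-and-clean probes of [1], but resume service without waiting for their results. The controller keeps a slope estimate $\hat\alpha$ and an interval $[\theta^-,\theta^+]$, initially $\kappa$ and $[\kappa,1]$. A *round* of $m\ge m_0$ steps applies the inputs
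$$\underbrace{-a,\dots,-a}_{J},\ \ \kappa,\ \ \underbrace{-a,\dots,-a}_{J},\ \ \frac{\theta^-+\theta^+}2,\ \ \underbrace{-a,\dots,-a}_{J},$$
followed by the *service input* $\hat\alpha\theta^--\sigma$ for the remaining steps.

The first pulse reveals a sample $\xi^\circ$ of the slope. At the end of the round, set $\hat\alpha=\xi^\circ-\sigma-3\nu m$. Declare the second pulse congested if its outflow satisfied
$$F-c+\zeta<\hat\alpha y.\tag{8}$$
Keep the lower half of $[\theta^-,\theta^+]$ in that case and the upper half otherwise. Widen it by $3\nu m$ on each side and intersect it with $[\kappa,1]$.

*Routine I* is used when $\eta>\sigma$. It runs $m$ rounds of length $m=m_0+\lceil\nu^{-1/2}\rceil$ and then flushes.

*2) Release phase.* *Routine II* is used when $\eta\le\sigma$, and lasts $n=\lfloor\eta/\nu\rfloor$ steps. It runs $\lceil2\ell\rceil$ rounds of length $m_0$ and flushes. It then lowers $\hat\alpha$ by $\eta$ and sets $\hat\theta=\max\{\kappa,\theta^--\eta\}$. The remaining steps form a release phase followed by a final flush.

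During release, the controller samples $A$ and $\zeta$ at every step, $\xi$ in free flow, and $D$ in congestion. It identifies the regime by (8) when $y>0$. Let $X$ be one of the following variables, and let $[X^-,X^+]$ be its stated range:
$$-\xi\in[-1,-\hat\alpha],\quad \zeta\in[0,\sigma],\quad -D\in[\sigma-\hat\alpha\hat\theta,\ a-\kappa],\quad A\in[0,c-a].\tag{9}$$
Given $N\ge1$ samples, let $\hat S(u)$ be the fraction exceeding $u-2\eta$, and put $\beta=8\ell/N$. Define a law on $[X^-,X^+]$ by
$$\tilde P(X>u)=\min\big\{p\in[0,1]:p+\sqrt{\beta p(1-p)}+\beta\ge\hat S(u)\big\},\qquad X^-\le u<X^+.\tag{10}$$
For $N=0$, use the point mass at $X^-$. This estimate is cautious about the sizes of disturbances and optimistic about their probabilities.

These four laws and $\hat\theta$ form a model $\tilde M$. The controller applies the maximizer of (4) for $\tilde M$, with $k$ the number of release steps left. It rebuilds $\tilde M$ whenever a sample count reaches a power of two.

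For large parameters we substitute the one-step routine $v=0$, whose loss is at most one. We do so for Routine I if $\nu m>\kappa/24$, and for Routine II if $\eta>\eta_0$. Here $\eta_0\le\kappa/12$ is a small constant depending only on $\kappa$.

*3) Supervisor.* List the routines with $\nu$ and $\sigma/\kappa$ rational. Initially, hold all CAVs until the state is clean. Then operate in *periods*, each beginning with the computation of $k=\lfloor q^{1/4}\rfloor$.

If $k\le T_0+c+2$, the period is one step with $b=0$. Otherwise it consists of $k$ slots of $k$ steps. In each slot, the Exp3 algorithm [14] picks one of the first $\lceil\sqrt k\rceil$ routines. That routine is repeated for $k-T_0$ steps, and the slot ends with a flush. The reward is the slot's total input, and Exp3 restarts in each period.

Inputs are clipped to $[A-c,\bar v(z)]$. A wrongly tuned routine that meets an undefined instruction uses $-a$. Enough CAVs are always available, since $(c+2)k^2\le q$.

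## III. Stability Analysis

**Theorem 1.** *There are a constant $K_1$, depending only on $\kappa$, and an absolute constant $K_2>0$ with the following properties. All scenarios below satisfy Assumption 1 with parameters $\nu,\sigma$.*

*(i) The controller of Section II-C, which is given only $\kappa,a,c,s$, stabilizes every scenario with margin*
$$\delta>K_1\Big(\sqrt\nu+s\nu+\min\big\{\sigma,\ (s\sigma\nu)^{1/3}\ln(1/\nu)\big\}\Big).\tag{11}$$

*(ii) Every controller, even one given $\nu$ and $\sigma$, fails to stabilize some noise-free scenario with margin $K_2\min\{1,\sqrt\nu+s\nu\}$.*

*(iii) If $c\ge\max\{1,s\sigma\}$, every such controller fails to stabilize some scenario with margin $K_2\min\{1,\mathcal E\}$. If also $\sigma\le(s\nu)^{1/5}$, that scenario can be chosen with $\zeta\equiv0$.*

The term $\sqrt\nu$ is the cost of probing, and $s\nu$ is the cost of acting on old information. The third term is the cost of tracking the risk of breakdown. When $\sigma\le\sqrt{s\nu}$, it equals $\sigma$, the price of leaving room for the worst noise. For larger $\sigma$, learning the noise law reduces the cost. With a constant model, (i) applies for every small $\nu$, so every positive margin suffices.

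We prove (i) in this section. The main step is to show that the routine for $(\nu,\sigma)$ has loss $O(\sqrt\nu+s\nu+\min\{\sigma,\eta\})$. This is immediate when the substitute $v=0$ is used, so we exclude that case.

### A. Sensitivity of capacity

A policy cannot be protected against model error simply by lowering every input, because non-CAVs cannot be held. We contract it towards the flush input instead.

**Lemma 3.** *Let $M,M'$ be regular and let $\epsilon>0$. Suppose that $\theta'\ge\theta-\epsilon$, and that each quantile of $-\xi',\zeta',-D',A'$ exceeds the corresponding quantile for $M$ by at most $\epsilon$. Then $g(M')\ge g(M)-12\epsilon/\kappa$.*

*Proof.* Since $0\le g\le1$, we may assume $\rho=1-6\epsilon/\kappa>0$. Couple the disturbances by their quantiles, and start both systems at $z=0$. Run the optimal $k$-step policy in $M$. In $M'$, apply
$$v'=\rho v-(1-\rho)a+\epsilon.$$
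This is allowed, because $v'\ge A-c+\epsilon\ge A'-c$. We claim that
$$r'(\rho y)\le\rho r(y)+(1-\rho)(a-\kappa/2)+2\epsilon.$$

- If $y\le0$, both residuals vanish.
- If $0<\rho y\le\theta'$, then $r'(\rho y)\le(1-\xi)\rho y+\zeta+2\epsilon$. Regularity gives $(1-\xi)y+\zeta\le r(y)$ for all $y>0$, and $\zeta\le a-\kappa/2$.
- If $\rho y>\theta'$, then $y>\theta$, because $\rho\theta\le\theta-6\epsilon$. Hence $r'(\rho y)\le\rho r(y)-(1-\rho)D+\epsilon$, and $-D\le a-\kappa$.

This proves the claim. Since $(1-\rho)\kappa/2=3\epsilon$, it gives $r'(\rho y)+v'\le\rho(r(y)+v)$. Monotonicity and (2) now yield $y'(t)\le\rho y(t)\le2s+4$ for $t\le k+s$.

Cap the inputs of $M'$ by Lemma 1(b). The value in (4) bounds all causal capped policies, including those that use past disturbances and extra randomness. Therefore
$$\rho V_k(0)-(1-\rho)ak\le V'_k(0)+2s+4.$$
Divide by $k$ and let $k\to\infty$. ∎

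### B. Estimation errors

*1) Probing errors.* Let round $j\ge0$ start at time $t_j$, and suppose $\nu m\le\kappa/24$. We show that the estimates used in this round satisfy, for $t_j\le t\le t_j+2m$,
$$\theta^-\le\theta_t\le\theta^+,\qquad \theta^+-\theta^-\le2^{-j}+12\nu m,\qquad 0\le\hat\alpha\le\alpha_t,\tag{12}$$
and that $\alpha_t\le\hat\alpha+\sigma+6\nu m$ for $j\ge1$. We also show that $y\le1$ throughout, so that all inputs are capped.

Assume (12) for round $j$. By (3), $J$ inputs $-a$ take any $y\le1$ to $y\le0$. Each pulse therefore meets a zero residual and puts $y$ exactly at its set value. The service input keeps $y\le\theta^-$, since
$$(1-\hat\alpha)\theta^-+\sigma+(\hat\alpha\theta^--\sigma)=\theta^-.$$
Both pulses are observed within the round, and the first is in free flow. Hence, on $[t_j,t_j+3m]$, the new estimate satisfies
$$0\le\hat\alpha\le\alpha_t\le\hat\alpha+\sigma+6\nu m\le\hat\alpha+\kappa/2.$$
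Test (8) is then correct. In free flow its left side is $\xi y\ge\hat\alpha y$. In congestion it is at most $\alpha_t\theta_t-3\kappa/4<\hat\alpha y$. So the retained half contains the critical value at the time of the pulse, and the widening covers its drift. The width is halved and increased by at most $6\nu m$, which completes the induction.

By (5) and (12), each service step of round $j$ loses $O(2^{-j}+\sigma+\nu m)$. The other steps lose $O(1)$ per round, and the flush loses $O(s)$. Routine I therefore has loss
$$O(1/m+\nu m+\sigma)=O(\sqrt\nu+s\nu+\sigma).$$

*2) Distribution errors.* Consider Routine II, with time counted from its start. Since $\eta\le\sigma$, we have $\eta^2/\nu=\ell^3s\sigma/\eta\ge\ell^3s$. Thus $\nu\le\eta$ and
$$\eta n\ge\frac{\ell^3s\sigma}{2\eta}\ge\frac{\ell^3s}2.\tag{13}$$
Probing and flushing take $O(s\ell)=O(\eta n)$ steps. For small $\eta_0$, they fit into the routine, and $13\nu m_0\le\eta$. All parameters drift by at most $\eta$ during the routine. So the adjusted estimates satisfy, throughout,
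$$\hat\theta\le\theta_t\le\hat\theta+3\eta,\qquad 0\le\hat\alpha\le\alpha_t\le\hat\alpha+\sigma+3\eta.$$
Test (8) remains correct, and $D(t)\le\hat\alpha\hat\theta+\sigma+6\eta-\kappa\le\hat\alpha\hat\theta-\sigma$. Hence the ranges (9) contain the true supports, and $\tilde M$ is regular.

Generate each $X(t)$ by applying its quantile function to an independent uniform variable. Applying the time-zero quantile function instead gives a *reference value* within $\eta$ of $X(t)$. Whether $X(t)$ is sampled is determined before it is drawn. The reference values of the samples thus form an initial segment of an i.i.d. sequence.

Let $S$ be the survival function of this sequence, and $S_N$ its empirical version. With probability at least $1-1/n$,
$$|S_N-S|\le\sqrt{\beta S(1-S)}+\beta\tag{14}$$
everywhere, for all four variables and all $N\le n$. To see this, apply Bernstein's inequality to the uniform variables at each level $p=i/N$. The deviation is at most $\sqrt{\beta p(1-p)}+\beta/3$, except with probability $2e^{-4\ell}$. Interpolation between levels adds at most $(\sqrt{8\ell}+1)/N\le2\beta/3$. The total failure probability is at most $16n^2\nu^4\le1/n$.

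Call $\tilde M$ *valid* if (14) holds for the samples used to build it. We have $S_N(u-\eta)\le\hat S(u)\le S_N(u-3\eta)$. For a valid model, the second inequality gives $\tilde P(X>u)\le S(u-3\eta)$. Lemma 3, applied to $M_0,\tilde M$ and to $M_t,M_0$, yields
$$g(\tilde M)\ge\underline g:=g_0-36\eta/\kappa,\qquad g_t\le\underline g+48\eta/\kappa.\tag{15}$$

For a bound in the other direction, take $u\in[X^-,X^+)$, $p=S(u-\eta)$ and $\tilde p=\tilde P(X>u)$. If $d=p-\tilde p>0$, then (10) and (14) give
$$d\le\sqrt{\beta p(1-p)}+\sqrt{\beta\tilde p(1-\tilde p)}+2\beta\le2\sqrt{\beta\tilde p(1-\tilde p)}+\frac{d+\beta}2+2\beta.$$
The true law $P_t$ satisfies $P_t(X>u)\le p$. Taking limits where needed, we obtain for every upper half-line $I$
$$P_t(I)\le\tilde P(I)+4\sqrt{\beta\tilde P(I)(1-\tilde P(I))}+5\beta.\tag{16}$$

### C. Throughput of the release phase

Put $H=3T_0+2$ and $\psi(h)=h+\lambda h^2$, where $0<\lambda\le1/(4H)$ will be chosen below. On $[-H,H]$ we have $1/2\le\psi'\le3/2$. The curvature of $\psi$ absorbs the square-root error in (16).

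**Lemma 4.** *Let $\tilde M$ be valid and built from $N$ samples of $X$. If $f$ is nonincreasing on $[X^-,X^+]$ and $|f|\le H$, then*
$$\mathrm E_t\,\psi(f(X))\ge\psi(\tilde{\mathrm E}f(X))-O\Big(\frac{\ell^2}{\lambda\max\{N,1\}}\Big).$$

*Proof.* For $N=0$, the difference is at most $3H\le1/\lambda$. Otherwise, let $\Phi(u)=\tilde P(f\le u)$ and $\bar f=\tilde{\mathrm E}f$. The set $\{f\le u\}$ is an upper half-line, so (16) gives
$$\tilde{\mathrm E}\psi(f)-\mathrm E_t\psi(f)=\int_{-H}^H\psi'(u)\big[P_t(f\le u)-\Phi(u)\big]du\le\int_{-H}^H6\sqrt{\beta\Phi(1-\Phi)}\,du+15H\beta.$$
The region $|u-\bar f|\le H\sqrt\beta$ contributes at most $6H\beta$. Elsewhere, use
$$6\sqrt{\beta\Phi(1-\Phi)}\le2\lambda|u-\bar f|\Phi(1-\Phi)+\frac{9\beta}{2\lambda|u-\bar f|}.$$
The first term integrates to at most $\lambda\operatorname{Var}_{\tilde P}f$. The second integrates to $O(\beta\ell/\lambda)$, because $\beta\ge\nu$. Finally, $\tilde{\mathrm E}\psi(f)=\psi(\bar f)+\lambda\operatorname{Var}_{\tilde P}f$, so the variances cancel. ∎

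Let the release phase be $t_1\le t<t_2$, and put $d_t=\underline g-v(t)$.

*1) One-step drift.* For the current model, write $\tilde g=g(\tilde M)$ and $h_t=\tilde V_{t_2-t}-(t_2-t)\tilde g$. At the current state $z$, define
$$W(A)=\max_{A-c\le v\le\bar v(z)}\{v-\tilde g+\tilde{\mathrm E}h_{t+1}(z^+)\}.$$
This function is nonincreasing, and $\tilde{\mathrm E}W=h_t(z)$. By Lemmas 1 and 2, $|h_{t+1}(z^+)|\le3T_0$ for all disturbances in (9). Comparison with $v=-a$ gives $|W|\le H$ and $|v(t)|\le2H$.

Suppose that the model is valid. Conditional on the past and on $A(t)$, and up to the errors of Lemma 4, we claim
$$\mathrm E_t\psi(h_{t+1}(z^+))\ge\psi(\tilde{\mathrm E}h_{t+1}(z^+)).$$

- If $y\le0$, the transition is deterministic.
- If $0<y\le\hat\theta$, apply Lemma 4 to $\zeta$ and then to $-\xi$.
- If $y>\theta_t$, apply it to $-D$.
- If $\hat\theta<y\le\theta_t$, the true residual is at most $y-\hat\alpha\hat\theta+\sigma$. By (9), every model residual is at least this large. Monotonicity gives the claim with no error.

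Next, $\tilde{\mathrm E}h_{t+1}(z^+)=W+\tilde g-v(t)$ and $\psi(W+d)\ge\psi(W)+d-2\lambda H|d|$. The last expression increases with $d$, so (15) lets us replace $\tilde g-v(t)$ by $d_t$. Now apply Lemma 4 to $W(A)$. Conditional on the past,
$$\mathrm E\,\psi(h_{t+1}(z^+))\ge\psi(h_t(z))+\mathrm E\big[d_t-2\lambda H|d_t|\big]-\text{error}_t.$$

Lemma 4 was applied to a variable only at steps where that variable is sampled. The model uses at least half of the samples collected so far. Hence the errors sum to $O(\ell^3/\lambda)$.

The $O(\ell)$ model changes each alter $\psi(h_t(z))$ by $O(H)$. At each step the model is invalid with probability at most $1/n$, and the inequality then fails by $O(H)$. Telescoping gives
$$\mathrm E\sum_td_t\le2\lambda H\,\mathrm E\sum_t|d_t|+O(\ell^3/\lambda).\tag{17}$$

*2) Fluctuation of the input.* Let $Q=\max_t(\alpha_t+\sigma)\theta_t$ over the routine, and put $e(\tau)=Q+c-F(\tau)\ge0$. By (5) and (15), $0\le Q-\underline g=O(\sigma)$. With $\tau=t+s$, we have
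$$(v(t)-Q)_+\le\nu+\frac2\kappa\big(e(\tau)+e(\tau+1)\big).$$
Indeed, if step $\tau$ or $\tau+1$ is congested, the corresponding $e$ is at least $\kappa$, while $v(t)\le2$. Otherwise, $e(\tau)\ge\kappa(\theta_\tau-y(\tau)_+)$, and (2) gives
$$v(t)\le\theta_\tau+\nu-(1-\xi(\tau))y(\tau)_+\le Q+\nu+e(\tau)/\kappa.$$
Mass conservation, $y(t_1+s)=-a$ and Lemma 1(a) imply
$$\sum_{\tau=t_1+s}^{t_2+s}e(\tau)=\sum_{t=t_1}^{t_2}(Q-v(t))+y(t_2+s+1)-y(t_1+s)\le\sum_td_t+O(\sigma n).$$
Here $s=O(\sigma n)$ by (13). Since $|d|=d+2(-d)_+$, it follows that
$$\sum_t|d_t|\le(1+8/\kappa)\sum_td_t+O(\sigma n).\tag{18}$$

Choose $\lambda=\kappa\eta/(36H\sigma)$, so that $2\lambda H(1+8/\kappa)\le1/2$. By (17), (18) and (13),
$$\mathrm E\sum_td_t\le O(\eta n+\ell^3s\sigma/\eta)=O(\eta n).$$
Together with (15) and the $O(\eta n)$ steps outside the release phase, this shows that Routine II has loss $O(\eta)$.

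### D. Boundedness of traffic states

Let $K_1$ be the constant in the loss bounds just proved. By (11) and continuity, some listed routine has parameters at least $(\nu,\sigma)$ and loss at most $\delta-2\delta'$, for some $\delta'>0$.

We use the following guarantee [14, Corollary 3.2]. Suppose there are $j$ choices, $k$ trials, and rewards in $[0,1]$ fixed in advance. Then the expected total reward of suitably tuned Exp3 is within $3\sqrt{kj\ln j}$ of that of the best choice.

Every slot starts clean, so its reward depends only on the chosen routine and the disturbances in that slot. Condition on all disturbances. The rewards lie in $[-ck,2k]$, so Exp3 loses $o(k^2)$ in a period. The flushes and the unfinished repetitions of the good routine also cost $o(k^2)$.

The change of $q$ in a period is $\Delta q=\sum(A+B-c-v)$. By (6), when $q$ is large,
$$\mathrm E[\Delta q\mid\text{past}]\le\Lambda-2\delta'k^2+o(k^2)\le-\delta'k^2.$$
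Also $(\Delta q)^2\le(B_{\max}+c+2)^2q$. Let $q_i$ and $L_i$ be the initial queue and the length of period $i$. Then, for a constant $K'$ independent of the initial state,
$$\mathrm E[q_{i+1}^2-q_i^2\mid\text{past}]\le-\delta'q_iL_i+K'.$$
Summing over the at most $T$ periods that start before time $T$ gives
$$\delta'\,\mathrm E\sum_iq_iL_i\le\mathrm Eq_0^2+K'T.$$
During period $i$, we have $q(t)\le(1+B_{\max})(q_i+1)$, and the other coordinates are bounded by Lemma 1. By (3), the initial cleaning takes a bounded time for each initial state. This bounds (7) and proves Theorem 1(i). ∎

## IV. Limits of Tracking

Each lower bound uses a random scenario made of blocks of $4n$ steps. An independent fair coin selects one of two patterns for each block. The patterns differ by exchanging the two halves of the block, so they have the same mean capacity $\bar C$. Both use the tent
$$\phi_i=\min\{i,2n-i\},\quad 0\le i<2n,\qquad \sum_i\phi_i=n^2.$$

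The demand $A$ is constant and $x(0)=0$. It suffices to prove, for every controller of the saturated system, that
$$\mathrm E\sum_{t<T}(C_t-F(t))\ge2\delta T-o(T).\tag{19}$$
To see this, take $B$ constant with $A+B=\bar C-\delta$. Every realization then has margin $\delta$, while $\mathrm E\|x(T)\|_1\ge\delta T-o(T)$. If every realization were stable, bounded convergence would give $T^{-2}\sum_{t<T}\mathrm E\|x(t)\|_1\to0$, a contradiction.

### A. Probing and delay

Take $\xi=1/2$ and $\zeta=D=A=0$. In one half of a block, $\theta=1/2$. In the other, $\theta=1/2+\nu\phi_i$, where $\nu n\le1/2$.

By (5) with $\sigma=0$, $g_t=\theta_t/2$. The shortfall $e_t=C_t-F(t)$ is at least $1/4$ in congestion, and at least $(\theta_t-y(t))/2\ge0$ otherwise.

Fix the past and the controller's random numbers, and count time from the start of a block. We compare the flat and raised versions of its first half. Primes denote the raised version.

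*1) Probing.* Take $n=\lceil\nu^{-1/2}\rceil$. If the flat run becomes congested, it loses at least $1/4$. Otherwise the two runs coincide, and the raised run loses at least $\nu n^2/2\ge1/2$. The expected shortfall per step is thus at least $1/(32n)\ge\sqrt\nu/40$.

*2) Delay.* Take $n=\min\{s,\lfloor1/(2\nu)\rfloor\}$. For $0\le i<n$, the input $w$ arriving at time $i+1$ was chosen before the block, so it is the same in both runs. If neither run is congested at time $i$ or $i+1$, then (2) gives
$$\frac14+\frac{\nu(i+1)}2-2e'_{i+1}\le w\le\frac14+e_i.$$
In all cases, therefore, $e_i+e_{i+1}+e'_i+e'_{i+1}\ge\nu(i+1)/4$. Summing over $i$ gives an expected shortfall of at least $\nu n/128$ per step.

The larger of these two bounds gives (19) and proves Theorem 1(ii). ∎

### B. Noise

We construct a noise law under which a safe policy and a risky policy are both exactly optimal. A drift too small to detect then decides which is better.

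*1) The models.* Let $j$ be the least positive integer with $\bar a=s/(j-1/2)\le3c$. Then $\bar a\ge\min\{c,2s\}\ge\max\{1,s\sigma\}$. Replace $\sigma$ by $\sigma/6$, which affects only constants. Now $(s+2)\sigma\le\bar a/2$ and $\sigma\le1/96$.

Put $\gamma=\min\{1,c/\bar a\}\ge1/3$. Take $\theta=\gamma$, $\xi=1$, $D=0$ and $A=c-\gamma\bar a$. Below, we divide $y,v,r,\zeta,g$ and $F-c$ by $\gamma$. Then $\theta=1$, the allowed inputs are $v\ge-\bar a$, and shortfalls change by a factor of at most three. Define
$$L=s+j,\qquad g_*=1-\sigma,\qquad \Gamma=g_*L+\sigma,\qquad \mu=\frac1{2\Gamma}\le\frac1s.$$
Under $P_p$, let $\zeta$ have mass $p$ at $\sigma$, density $\mu$ on $(0,\sigma)$, and its remaining mass at zero. Changing $p$ by $\mu\nu$ moves each quantile by at most $\nu$. For $p_*=\mu\sigma(1+\mu\sigma)$, direct integration gives
$$\mathrm E_{p_*}[\zeta+g_*L;\ \zeta>0]=\sigma.\tag{20}$$
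We use only $|p-p_*|\le\mu\sigma/8$. In this range, $p\ge\mu\sigma/2$ and $P_p(\zeta>0)\le4\mu\sigma\le1/L\le1/2$.

*2) Capacity.* The safe input $g_*$ never causes congestion. The risky policy uses input $1$. When it sees $y=1+\zeta>1$, it sends $j$ inputs equal to $-(s+\zeta)/j\ge-\bar a$ and then resumes. This restores $y=1$ after exactly $L$ steps.

Each return to $y=1$ thus carries total input $1-\zeta$ and takes $1+L\mathbf 1\{\zeta>0\}$ steps. The long-run mean input is $(1-\mathrm E_p\zeta)/(1+LP_p(\zeta>0))$. By (20), the two policies give
$$g(p)\ge g_*+\frac\Gamma2(p_*-p)_+.\tag{21}$$

*3) An arbitrary controller.* By Lemma 1, we may assume that its inputs are capped. Write $w(t)=v(t-s-1)$, so that $y(t)=r(t-1)+w(t)$. The inputs $w(t),\dots,w(t+s)$ are all chosen before $\zeta(t-1)$ is seen.

Divide the times $t\ge s+1$ into cycles, each starting at a time $t$ with $y(t-1)\le1$, as follows.

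- If $w(t)\le g_*$, call the cycle *cautious* and put $k=0$.
- Otherwise, if $\sum_{i=0}^k(w(t+i)-g_*)\le-\sigma$ for some $1\le k\le s$, call it cautious and take the least such $k$.
- In the remaining case, call it *bold* and put $k=0$.

The cycle ends at the first $\tau\ge t+k$ with $y(\tau)\le1$. Its *score* is
$$\sum_{i=t}^\tau(w(i)-g_*)+\sigma\mathbf 1\{y(\tau)\le0\}-\sigma\mathbf 1\{y(t-1)\le0\}.$$

A cautious cycle has nonpositive score. If $k=0$, then $\tau=t$, and $y(t)\le0$ forces $w(t)\le0$. If $k\ge1$, the inputs after time $t+k$ sum to $y(\tau)-y(t+k)\le0$, because $D=0$.

For a bold cycle, put $u=1-w(t)<\sigma$ and $r=r(t-1)$. If $r\le u$, the cycle ends at once with $y(t)>0$. If $r>u$, congestion starts, and induction gives $y(t+i)>(i+1)g_*-\sigma>1$ for $1\le i\le s$. In particular, $y(t+s)>1+(j-1)\bar a$, so $\tau\ge t+L$. The inputs of the cycle sum to $y(\tau)-r$. In both cases,
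$$\text{score}\le\sigma-u-(r-u+g_*L)\mathbf 1\{r>u\}-\sigma\mathbf 1\{y(t-1)\le0\}.\tag{22}$$

The right side is nonpositive if $u<0$ or $y(t-1)\le0$. Otherwise $r=\zeta(t-1)$. By (20), the conditional mean of the right side under $P_{p_*}$ is then
$$-u+\mathrm E_{p_*}[\zeta+g_*L;\ 0<\zeta\le u]+uP_{p_*}(\zeta>u)\le-u+u\mu\Gamma+u/2=0.$$
Under $P_p$, this mean changes by $(p_*-p)(\Gamma-u)$.

Switch to the input $-a$ after time $T$, so that the last cycle ends within a bounded number of further steps. Summing the scores and using mass conservation gives
$$\mathrm E\sum_{t<T}(F(t)-c-g_*)\le\sum_{t<T}\mathrm E[(p_*-p_t)I_t]+o(T).\tag{23}$$
Here $I_t\in[0,\Gamma]$ depends only on the noise before time $t$ and on the controller's random numbers.

*4) The drift.* Take
$$n=\Big\lfloor\frac{\min\{\sigma,(s\sigma\nu)^{1/3}\}}{8\nu}\Big\rfloor.$$
If $n=0$, part (ii) already gives the claim. Otherwise, let $p_t=p_*+\mu\nu\phi_i$ in one half of each block and $p_t=p_*-\mu\nu\phi_i$ in the other. These scenarios satisfy Assumption 1.

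Bound relative entropy by the $\chi^2$ divergence at each step. The relative entropy between the noise laws of the two patterns is at most
$$4n(2\mu\nu n)^2\Big(\frac2{\mu\sigma}+2\Big)\le\frac{64\mu\nu^2n^3}{\sigma}\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The two patterns give opposite signs to $p_*-p_t$. A block therefore contributes at most $(\Gamma/8)\sum|p_t-p_*|=\nu n^2/8$ to (23).

By (21), the same block has $\sum(g_t-g_*)\ge\nu n^2/4$. The expected shortfall is thus at least $\nu n/32$ per step. Together with part (ii), this proves the first statement of (iii).

*5) Removing the merging disturbance.* Set the merging disturbance to zero and give $\zeta':=1-\xi$ the law $P_p$. The free-flow residual is now $\zeta'y$. Inequalities (21) and (22) still hold, and we may let the controller observe $\zeta'$ after each step.

For $0<y=y(t-1)\le1$, put $u'=u+\sigma(1-y)$. Then $r-u\ge\zeta'-u'$. So the right side of (22) is at most $\sigma(1-y)$ plus the same expression with $(\zeta',u')$ in place of $(r,u)$. The latter is nonpositive if $u'\ge\sigma$, and is handled as before otherwise.

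In free flow, $1-y\le1-(F-c)$, and $1-(F-c)$ is nonnegative at all times. The right side of (23) therefore grows by at most
$$\sigma^2T-\sigma\,\mathrm E\sum_{t<T}(F(t)-c-g_*).$$
Rearranging leaves a shortfall of at least $\nu n/32-\sigma^2$ per step.

If $\sigma\le(s\nu)^{1/5}$, then $\sigma^2\le\min\{\sigma,(s\sigma\nu)^{1/3}\}$. Replacing $\sigma$ by $\epsilon\sigma$ multiplies the left side by $\epsilon^2$ and the right side by at least $\epsilon$. For a small absolute $\epsilon$, either $n=0$ or the shortfall is at least $\nu n/64$. This completes the proof of Theorem 1. ∎

## V. Concluding Remarks

Under Assumption 1, and when $c\ge\max\{1,s\sigma\}$, the margin needed to stabilize a drifting bottleneck is $\min\{1,\mathcal E\}$, up to constants and one logarithm. For $c\ge1$ and fixed delay, any fixed positive noise level changes the worst-case exponent of $\nu$ from $1/2$ to $1/3$.

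Several questions remain open. We have not proved that the noise term is sharp when $c<\max\{1,s\sigma\}$, or when $\zeta\equiv0$ and $\sigma>(s\nu)^{1/5}$. Assumption 1 excludes noise that can hide the drop, as it can in the calibration simulated in [1]. Routine I is explicit, but Routine II solves a dynamic program in $s+1$ dimensions, and we make no claim about its running time. Finally, our queue bound is finite but not optimized, and the virtual queue has unlimited storage, as in [1].

## Appendix

### A. Proof of Lemma 1

By (3) and induction, the numbers $\pi_i$ computed at time $t$ satisfy $\pi_i\le r(t+i)\le\pi_i+2(i+1)$.

(a) A capped input satisfies $v(t)\le-a$ or $v(t)\le2-\pi_s$. By (2), the first case gives $y(t+s+1)\le y(t+s)_+$, and the second gives $y(t+s+1)\le2s+4$.

(b) Put $E(0)=0$ and
$$v'(t)=\min\{\bar v(z'(t)),\ v(t)+E(t)\},\qquad E(t+1)=E(t)+v(t)-v'(t).$$
Then $E\ge0$ and $v'\ge A-c$. If the outflows agree through time $t+s$, mass conservation gives $y(t+s+1)=y'(t+s+1)+E(t+1)$.

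If $E(t+1)=0$, the two queues agree. If $E(t+1)>0$, the cap binds, so $y'(t+s+1)\ge2$ and both systems are congested. In either case the next outflows agree, and $E(t+1)\le y(t+s+1)_+$. ∎

### B. Proof of Lemma 2

The transition is nondecreasing and lower semicontinuous in $z$. The cap is nonincreasing and continuous. By induction, $V_k$ is nonincreasing and upper semicontinuous, with $-k\le V_k\le2k$. In particular, (4) has a measurable maximizer.

From any two clean states, equal inputs give equal residuals and equal caps. So all clean states have the same value $U_k$, and monotonicity gives $V_k\le U_k$.

From a state in the stated range, a flush gives $V_k\ge U_{k-T_0}-T_0\ge U_k-3T_0$ for $k\ge T_0$. The bound $V_k\ge U_k-3T_0$ is trivial for $k<T_0$. With Lemma 1(a), we obtain
$$U_k+U_j-3T_0\le U_{k+j}\le U_k+U_j.$$
Fekete's lemma gives a number $g$ with $kg\le U_k\le kg+3T_0$. The input zero shows that $g\ge0$. Mass conservation, Lemma 1(a) and $F-c\le1$ show that $g\le1$. ∎

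### C. Proof of Proposition 1

By (1) and (5), $F(t)\le C_t+2\sigma$. Now put $n=\lceil\sqrt{s/\nu}\rceil$. If $\nu n>\kappa/8$, this first bound suffices. Otherwise, assume by Lemma 1 that the inputs are capped.

For a window of $n$ steps, let $M^*$ have the largest critical value in the window and the smallest value of each quantile of $-\xi,\zeta,-D,A$. Then $D^*\le\xi^*\theta_t-\zeta^*$ for every $t$ in the window. Hence $M^*$ is regular. Under the quantile coupling, its residual map and its non-CAV demand are no larger than those of $M_t$.

By monotonicity and backward induction, the expected input in the window is at most $ng(M^*)+3T_0$. Lemma 3 gives $g(M^*)\le g_t+12\nu n/\kappa$. The excess per step is therefore $O(\nu n+s/n)=O(\sqrt{s\nu})$. Total outflow is at most total inflow plus the initial traffic, which completes the proof. ∎
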